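# Minimising Convex Functions with a Known Hessian Pattern of Bounded Treewidth in Nearly Linearly Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimising a general convex function of $n$ variables to high accuracy takes about $n^2$ function evaluations. We show that a known Hessian sparsity pattern can bring this down to nearly $n$. Let $f:[-1,1]^n\to[0,1]$ be convex, not necessarily smooth, with a known pattern of treewidth $w$. We give a randomised method which finds an $\varepsilon$-minimiser with $O(n(w+1)^8\log^{14}n\,\log^2(n/\varepsilon))$ evaluations. For fixed $w$, and so for fixed bandwidth, this is optimal up to the logarithmic factors. Only values of $f$ itself are used, and its element functions need not be convex. For known planar patterns of bounded degree, a second method uses $O(n^{9/5}\log^2(n/\varepsilon))$ evaluations. When the degree is bounded, both methods tolerate evaluation errors which are polynomially small in $\varepsilon/n$. The bounds count evaluations only; we do not claim polynomial running time.

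**Keywords:** Convex programming, derivative-free optimisation, oracle complexity, sparsity, partial separability, nested dissection.

## 1 Introduction

This paper is about the problem

$$\min_{x\in[-1,1]^n} f(x), \tag{1}$$

where $n\ge2$ and $f$ is convex with values in $[0,1]$. An evaluation at $x$ returns a number $\widetilde f(x)$ with

$$|\widetilde f(x)-f(x)|\le\eta. \tag{2}$$

Given $0<\varepsilon\le 1/2$, we want an *$\varepsilon$-minimiser*, that is, a point with $f(x)\le\inf f+\varepsilon$.

Let $\mathcal G$ be a graph on $\{1,\dots,n\}$ with maximum degree $\Delta$. We say that $f$ has *pattern* $\mathcal G$ if

$$f(x+se_i+te_j)-f(x+se_i)-f(x+te_j)+f(x)=0 \tag{3}$$

whenever $i\ne j$ are not adjacent and the four points lie in the cube. For smooth $f$ this says that $\nabla^2f$ has the sparsity structure of $\mathcal G$. A partially separable function, smooth or not, satisfies (3) if variables sharing an element function are adjacent. We assume throughout that $\mathcal G$ is known.

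Frimannslund and Steihaug [7] use such a pattern to build search directions from few evaluations. On block diagonal, tridiagonal and banded test problems, their evaluation counts grow roughly linearly with $n$. Their analysis bounds the error of a curvature matrix, but not the cost of finding a minimiser. We ask whether linear growth can be guaranteed for all convex functions with these patterns, however badly conditioned.

Without structure it cannot. The methods of [11, 15] use $n^2$ evaluations up to logarithmic factors. For Lipschitz functions on the ball and accuracy of order $n^{-1/2}$, Kerger [10] and Zhang et al. [19] prove that $\Omega(n^2/\log n)$ exact evaluations are necessary, for deterministic and randomised methods respectively. Random direction methods [18] are linear in $n$, but polynomial in $1/\varepsilon$. Sparse interpolation [1] makes a quadratic model cheap, but does not bound the number of models independently of the conditioning.

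The closest result is that of Dong et al. [4]. They minimise a sum of convex element functions with a number of subgradient calls which is nearly linear in the total size of the elements. Each element must be convex and separately accessible. Elements can be manufactured from values of $f$, but these are in general not convex. For example, from $f=|x_1-x_2|$ one obtains $|x_1|$ and $|x_1-x_2|-|x_1|$. Whether a convex decomposition exists at all is a further question, studied in [9]. We know of no subquadratic bound for (1) with polylogarithmic dependence on $1/\varepsilon$, even for tridiagonal patterns.

We prove two such bounds. Both methods succeed with probability $0.99$, provided $\eta$ is small enough.

- If $\mathcal G$ has treewidth $w$, then $O(n(w+1)^8\log^{14}n\,\log^2(n/\varepsilon))$ evaluations suffice (Theorem 1). A pattern with $w$ bands on each side of the diagonal has treewidth at most $w$. For $\varepsilon\le1/5$, more than $n/10$ evaluations are necessary for every pattern.
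- If $\mathcal G$ has bounded degree, and deleting $k\ge1$ variables leaves components of size at most $r$, then $O(n(k+r^2)\log^2(n/\varepsilon))$ evaluations suffice (Theorem 2). This gives the exponent $9/5$ for planar patterns of bounded degree, and $13/7$ for three-dimensional grids.

A cutting plane method pays $n$ evaluations for every cut, because every coordinate of its iterate moves. We instead let the iterate lag behind the mean of a measure on the possible minimisers. A part of the iterate is updated only when the corresponding marginal of the measure has changed. A cut at a lagging point may be useless, so we also search along a hierarchical generating set which spans the lag. The search finds either descent or curvature, and either one outweighs the lag.

Several ingredients are borrowed. Price and Toint [14] exploit the fact that separability gives function values at exponentially many points for the price of a few. The hierarchy is nested dissection [8]. Lazily updated iterates are used in interior point methods for explicitly given linear programs [3], and are combined with treewidth in [5]. Our potential functions come from Lewis' change of density [12, 17] and from log-concave projection [6].

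Throughout, $\lambda=\log(n/\varepsilon)$, and $C$ denotes a sufficiently large absolute constant which may change from place to place.

## 2 Search with Tangents and Measures

### 2.1 Tangents from Function Values

We give each point an extra coordinate $x_0=1$, and each direction the coordinate $u_0=0$. Affine functions then become linear functions on $\mathbb R^{n+1}$.

A *dissection tree* for $\mathcal G$ is a rooted tree whose nodes carry blocks of indices. The root $o$ carries $\{0\}$. The other nodes $v$ carry nonempty blocks $I_v$ which partition $\{1,\dots,n\}$. Two nodes are *comparable* if one lies on the path from the root to the other. We require adjacent indices to belong to comparable nodes.

Let $v^-$ be the parent of $v$, and let $P_v$ be the union of the blocks on the path from $o$ to $v$. For $v\neq o$, let $N_v$ consist of $I_v$ and the indices of $P_v$ adjacent to $I_v$.

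Put
$$\vartheta=\frac{\varepsilon}{100n},\qquad \beta=1-\frac\varepsilon8,\qquad Q=[-\beta,\beta]^n,\qquad \alpha=\frac{\beta}{\lceil Cn^2/\varepsilon^2\rceil},$$
and let $\mathcal X=Q\cap\alpha\mathbb Z^n$.

**Lemma 1** *Let $s=\min\{\Delta+1,\max_v|N_v|\}$ and $\eta\le(\varepsilon/n)^{Cs}$. After one random choice and one evaluation, we can associate with every $y\in Q$ an affine function*
$$\ell_y=\mathrm{const}+\sum_{v\neq o}\ell_y^v .$$
*The constant is independent of $y$. The term $\ell^v_y(x)$ depends only on $y_{N_v}$ and $x_{N_v}$, and computing $\ell_y^v$ takes at most $2(|N_v|+1)$ evaluations. With probability at least $0.99$,*

$$\ell_y(x)\le f(x)+\vartheta/2,\qquad \ell_y(y)\ge f(y)-\vartheta/2\qquad\text{for all }x,y\in Q. \tag{4}$$

**Proof.** Draw $\xi$ uniformly from $[0,\alpha]^n$. Write $z|_B$ for $z$ with the variables outside $B$ set to zero, and put
$$f_v(z)=f(\xi+z|_{N_v})-f(\xi+z|_{N_v\setminus I_v}).$$
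Move from $\xi$ to $\xi+z$ one block at a time, parents before children. By (3), the change caused by block $I_v$ is $f_v(z)$. Hence

$$f(\xi+z)=f(\xi)+\sum_{v\ne o}f_v(z). \tag{5}$$

Given $y$, round each coordinate to obtain $z\in\mathcal X$. Let $\ell_y^v$ have the value $f_v(z)$ at $z$, and let its slopes be the forward difference quotients of $f_v$ at $z$, with a step $h\le\alpha$. All evaluations are stored, so that $\ell^v_y$ is well defined in the presence of errors.

Suppose first that $\eta=0$. By (5), the slopes of $\ell_y$ are the forward quotients of $f$ at $\xi+z$. The $j$th of these differs from the $j$th entry of any subgradient by at most
$$q_j(z)=\frac{f(\xi+z+he_j)-2f(\xi+z)+f(\xi+z-he_j)}{h}\ \ge 0 .$$
All points involved are at least $\varepsilon/16$ from the boundary of the cube, so coordinate slopes are at most $16/\varepsilon$ in absolute value. Integrating over $\xi_j$ gives $\mathbb E\,q_j(z)\le 32h/(\varepsilon\alpha)$.

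By (3) or by (5), every $q_j(z)$ is a signed sum of at most $2n$ numbers $q_j(z')$, where $z'\in\mathcal X$ has at most $s$ nonzero variables. There are $(n/\varepsilon)^{O(s)}$ such pairs $(j,z')$. For a suitable $h=(\varepsilon/n)^{O(s)}$, Markov's inequality shows that with probability $0.99$ we have $q_j(z)\le\alpha$ for all $j$ and all $z\in\mathcal X$.

The subgradient inequality then gives both parts of (4) with error $O(n\alpha/\varepsilon)$. Evaluation errors add $O(n^2\eta/h)$. The total is at most $\vartheta/2$. □

From now on we assume (4). Everything that follows is deterministic. Put $F(y)=\ell_y(y)$, so that

$$|F(y)-f(y)|\le\vartheta/2,\qquad \ell_y(x)\le F(x)+\vartheta. \tag{6}$$

### 2.2 The Outer Method

Let $U$ be the uniform measure on $\mathcal X$, let $\zeta=\varepsilon/20$, and let $\mathcal M_0$ be the set of probability measures $\mu\ge\zeta U$ on $\mathcal X$. We write $X$ for a random point of $\mathcal X$, with $X_0=1$.

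A *cut* is a pair $(H,\hat x)$, where $H\le f+\vartheta/2$ is a known function on $\mathcal X$, and $\hat x\in Q$ is a point where $F$ is known. The method below needs a rule for choosing measures and flagging nodes, given in Section 2.3. It also needs rules for refreshing a node and forming a cut, given in Sections 3 and 4. Apart from the single evaluation in Lemma 1, only refreshing uses evaluations.

**Lazy Search**

> For $t=0,1,2,\dots$
>
> 1. If $\mathcal M_t$ is empty, return the point $\hat x$ with the least value of $F$ so far.
> 2. Choose $\mu_t\in\mathcal M_t$ and flag some nodes other than the root. If $t=0$, flag all of them.
> 3. Refresh the flagged nodes and all their descendants using $\mu_t$, parents before children.
> 4. Form a cut $(H,\hat x)$ from the stored data, and set
> $$\mathcal M_{t+1}=\{\mu\in\mathcal M_t:\ \mathbb E_\mu\,(H(X)-F(\hat x)+\varepsilon/2)_+\le2\zeta\}.$$

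*If the method stops, it returns an $\varepsilon$-minimiser.* To see this, scale a near-minimiser by $\beta$ and round it. This gives $x^\circ\in\mathcal X$ with $f(x^\circ)\le\inf f+\varepsilon/4$. The measure consisting of $\zeta U$ and an atom of mass $1-\zeta$ at $x^\circ$ must violate one of the constraints. The integrand of that constraint is at most $2$, so it is positive at $x^\circ$. Thus $F(\hat x)<f(x^\circ)+\vartheta/2+\varepsilon/2$, and the claim follows from (6).

We say that a cut *excludes* $\mu$ if there is a weight $\omega:\mathcal X\to[0,2]$ with

$$\mathbb E_\mu\,\omega=1,\qquad \mathbb E_\mu[\omega H]\ge F(\hat x)-\varepsilon/4. \tag{7}$$

In that case the expectation in step 4 is at least $\varepsilon/8>2\zeta$, so $\mu\notin\mathcal M_{t+1}$.

### 2.3 Changing the Measure Lazily

For an index set $B\ni0$ and $\mu\in\mathcal M_0$, define the zonoid
$$Z_B(\mu)=\{\mathbb E_\mu[\chi(X_B)X_B]:\ |\chi|\le1\}\subset\mathbb R^B .$$
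It is compact, convex and symmetric, with support function $a\mapsto\mathbb E_\mu|a^TX_B|$. Its projection on a subset $B'\ni 0$ of the coordinates is $Z_{B'}(\mu)$. Since $\mu\ge\zeta U$ and $\mathbb E_U|X_i|\ge1/4$, it contains $(\zeta/4)e_i$ for every $i\in B$.

Two measures $\mu,\nu$ are *$\delta$-close on $B$* if, for every function $\chi$ of $X_B$ with $|\chi|\le1$,

$$\mathbb E_\mu[\chi X_B]-\mathbb E_\nu[\chi X_B]\ \in\ \delta Z_B(\mu)\cap\delta Z_B(\nu). \tag{8}$$

Each zonoid then lies in $1+\delta$ times the other.

A *potential* is a finite concave function $\Psi$ on the positive probability measures on $\mathcal X$. Its *range* is $\max_{\mathcal M_0}\Psi-\min_{\mathcal M_0}\Psi$. Its *gap* at $(\nu,\mu)$ is
$$\Psi\Big(\frac{\nu+\mu}2\Big)-\frac{\Psi(\nu)+\Psi(\mu)}2 .$$

**Lemma 2** *Let $|B|=d\ge2$ and $0<\delta\le1$. There is a potential of range $O(d^2\lambda^2/\delta^2)$ such that any two measures in $\mathcal M_0$ with gap at most $2$ are $\delta$-close on $B$.*

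**Proof.** We identify measures with their marginals on $B$. These live on $N=\exp(O(d\lambda))$ points. Define $\tau\in(1/2,1)$ by $1/\tau=1+1/\log(2N)$, and put
$$\Psi(\mu)=\min_{A}\Big\{\frac1\tau\sum_x\big(\mu(x)\|Ax\|\big)^\tau-\log|\det A|\Big\},$$
where $A$ runs over the invertible $d\times d$ matrices. The minimum exists because the points $x$ span $\mathbb R^B$. As a minimum of concave functions, $\Psi$ is concave.

For a minimising $A$, write $w_x=(\mu(x)\|Ax\|)^\tau$ and $p_x=Ax/\|Ax\|$. Stationarity gives $\sum_xw_xp_xp_x^T=I$, so $w_x\le1$ and $\sum_x w_x=d$. Since $A\,\mathbb E_\mu[\chi X_B]=\sum_xw_x^{1/\tau}\chi(x)p_x$, the Cauchy–Schwarz inequality gives

$$\|A\,\mathbb E_\mu[\chi X_B]\|\le\Big(\sum_xw_x\chi(x)^2\Big)^{1/2}. \tag{9}$$

If $w_x\ge1/(2N)$, then $w_x^{1/\tau}\ge w_x/e$. The other weights sum to at most $1/2$. Hence $\sum_xw_x^{1/\tau}|a^Tp_x|\ge1/(2e)$ for every unit vector $a$, and so

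$$6A\,Z_B(\mu)\ \text{contains the unit ball.} \tag{10}$$

Taking $A=I$ gives $\Psi\le2e\sqrt d$. For $\mu\in\mathcal M_0$, (9) gives $\|Ae_i\|\le4\sqrt d/\zeta$, so $\Psi\ge-d\log(4\sqrt d/\zeta)$ by Hadamard's inequality. The range is therefore $O(d\lambda)$.

Now let $\bar\mu=(\mu+\nu)/2$, and write $\mu=(1+z)\bar\mu$ and $\nu=(1-z)\bar\mu$, where $|z(x)|\le1$. Take $A$ and $w_x$ for $\bar\mu$, and use this $A$ to bound $\Psi(\mu)$ and $\Psi(\nu)$ from above. Since $2-(1+z)^\tau-(1-z)^\tau\ge\tau(1-\tau)z^2$, the gap is at least $\frac{1-\tau}2\sum_xw_xz(x)^2$.

Suppose that the gap is at most $(1-\tau)\delta^2/1152$. The difference in (8) equals $2\mathbb E_{\bar\mu}[z\chi X_B]$, and by (9) and (10) it lies in $(\delta/2)Z_B(\bar\mu)$. It follows that $Z_B(\bar\mu)\subset Z_B(\mu)+(\delta/4)Z_B(\bar\mu)$, and hence $Z_B(\bar\mu)\subset2Z_B(\mu)$. The same holds for $\nu$, which proves (8). It remains to multiply $\Psi$ by $2304/((1-\tau)\delta^2)=O(d\lambda/\delta^2)$. □

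Give each node $v\ne o$ a potential $\Psi_v$ of range $R_v$, and a weight $c_v>0$. Let $\nu_v$ denote the measure used at the latest refresh of $v$.

**Lemma 3** *Step 2 of Lazy Search can be carried out so that:*

*(a) if $v$ is not flagged in round $t$, the gap of $\Psi_v$ at $(\nu_v,\mu_t)$ is at most $2$;*

*(b) the total weight of all flags in rounds $t\ge1$ is at most $2\sum_vc_vR_v$.*

**Proof.** We maintain affine majorants $a_v\ge\Psi_v$. Let $\mu_0$ maximise $\sum c_v\Psi_v$ on $\mathcal M_0$. By the optimality conditions, we can choose $a_v$ touching $\Psi_v$ at $\mu_0$ so that $\mu_0$ also maximises $\sum c_va_v$.

For $t\ge1$, let $\mu_t$ maximise the concave function
$$\sum_vc_v\min\{a_v,\ \Psi_v+1\}$$
on $\mathcal M_t$. The optimality conditions give numbers $\theta_v\in[0,1]$ and affine majorants $b_v$ touching $\Psi_v$ at $\mu_t$, such that $\mu_t$ maximises
$$\sum_vc_v\big[(1-\theta_v)a_v+\theta_v(b_v+1)\big]$$
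on $\mathcal M_t$. Only branches which attain the minimum at $\mu_t$ have positive coefficients, so the two maxima agree. Replace $a_v$ by $(1-\theta_v)a_v+\theta_vb_v$. Then

$$a_v(\mu_t)\le\Psi_v(\mu_t)+1. \tag{11}$$

Flag $v$ if its numbers $\theta_v$ since its latest refresh sum to at least $1/2$.

Let $\Phi_t=\max_{\mathcal M_t}\sum c_va_v$ after the replacement. By construction, $\Phi_t\le\Phi_{t-1}-\sum_vc_v\theta_v$. We also have $\Phi_0\le\sum c_v\max_{\mathcal M_0}\Psi_v$ and $\Phi_t\ge\sum c_v\min_{\mathcal M_0}\Psi_v$. This proves (b).

For (a), let $a$ be the function $a_v$ at the latest refresh of $v$. The present $a_v$ is a convex combination of majorants of $\Psi_v$, in which $a$ has coefficient at least $1/2$. So (11) gives both $a(\mu_t)\le\Psi_v(\mu_t)+2$ and $a(\nu_v)\le\Psi_v(\nu_v)+1$. Since $\Psi_v\le a$ at the midpoint, the gap is at most $3/2$. □

## 3 A Scheme for Exploiting Small Treewidth

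Take a dissection tree of depth $L$, the root having depth zero, with $|P_v|\le D$ for all $v$. Put
$$\delta=\frac1{1100L^2D^2},\qquad\sigma=2\delta(L+1),$$
so that $34\sigma LD^2\le1/8$. Let $\Psi_v$ be the potential of Lemma 2 for $B=P_v$, and let $c_v$ be the number of nodes in the subtree of $v$.

**The Stored Vectors** Each node $v$ stores a basis $b_{v,c}$, $c=1,\dots,|P_v|$, of $\mathbb R^{P_v}$. It is chosen from $Z_{P_v}(\nu_v)$ so as to maximise the absolute determinant, that is, it is an Auerbach basis. By Cramer's rule, every vector of this zonoid has coefficients at most $1$ in absolute value. We fix functions $\chi_{v,c}$ of $X_{P_v}$ with
$$b_{v,c}=\mathbb E_{\nu_v}[\chi_{v,c}X_{P_v}],\qquad|\chi_{v,c}|\le1 .$$

Each $b_{v,c}$ is extended to a vector $y_{v,c}$, defined on the blocks of all nodes comparable with $v$. For every node $i$ in the subtree of $v$, we maintain the identity

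$$(y_{v,c})_{P_i}=\mathbb E_{\nu_i}[(\chi_{v,c}+\omega)X_{P_i}],\qquad|\omega|\le2\delta\,(\operatorname{depth}i-\operatorname{depth}v), \tag{12}$$

where $\omega$ is some function of $X_{P_i}$ depending on $v,c,i$.

At the root we take $b_{o,1}=1$, $\chi_{o,1}=1$ and $\nu_o=U$. The extension $\bar x=y_{o,1}$ is the iterate.

**Refreshing a Node** To refresh $i$ using $\mu$, set $\nu_i=\mu$ and choose a new basis at $i$. Next consider $y_{v,c}$ for a proper ancestor $v$ of $i$. Its entries on $P_{i^-}$ are already fixed, and satisfy (12) for $i^-$.

The measures $\nu_{i^-}$ and $\mu$ are $\delta$-close on $P_{i^-}$. This is trivial if $i^-$ is the root or has just been refreshed, and otherwise it follows from Lemmas 2 and 3. Since $|\chi_{v,c}+\omega|\le2$, (8) lets us rewrite (12) as
$$(y_{v,c})_{P_{i^-}}=\mathbb E_\mu[(\chi_{v,c}+\omega')X_{P_{i^-}}],\qquad|\omega'-\omega|\le2\delta .$$
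We set $(y_{v,c})_{I_i}=\mathbb E_\mu[(\chi_{v,c}+\omega')X_{I_i}]$, which establishes (12) for $i$. If a node is not refreshed, then neither are its ancestors, so its identities remain true.

**The Search Directions** For $v\ne o$, expand the restriction of $b_{v,c}$ to $P_{v^-}$ as $\sum_{c'}\kappa_{c'}b_{v^-,c'}$. By closeness at the time $v$ was refreshed, $|\kappa_{c'}|\le2$. Define
$$u_{v,c}=\frac1{8D}\Big(y_{v,c}-\sum_{c'}\kappa_{c'}y_{v^-,c'}\Big),\qquad
\varphi_{v,c}=\frac1{8D}\Big(\chi_{v,c}-\sum_{c'}\kappa_{c'}\chi_{v^-,c'}\Big).$$
The first formula applies on the blocks comparable with $v$, and $u_{v,c}$ is zero elsewhere. It also vanishes on $P_{v^-}$, so it is supported on the subtree of $v$. Note that $|\varphi_{v,c}|\le3/8$.

A *step* is a vector $u=\sum_vu_v$, where $v$ runs over the nodes of one depth and each $u_v$ is $0$ or one of the vectors $\pm u_{v,c}$. For every step, $\bar x+u\in Q$. Indeed, by (12), its restriction to any $P_i$ has the form $\mathbb E_{\nu_i}[\omega X_{P_i}]$ with $\omega\ge1-\sigma-\frac38(1+\sigma)>0$, and coordinate $0$ shows that $\mathbb E_{\nu_i}\omega=1$.

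When $i$ is refreshed, we compute the term $\ell^i_y$ for $y=\bar x$, and for $y=\bar x\pm u_{v,c}$ with $v$ on the path to $i$. Only $y_{P_i}$ is needed, and it does not change until $i$ is refreshed again. The cost is $O(LD^2)$ evaluations.

**The Cut** Write $\ell=\ell_{\bar x}$, and for a step $u$ put
$$g_u=\ell_{\bar x+u}-\ell .$$
The function $g_{u_v}$ is a sum of differences of terms in the subtree of $v$, and involves only the blocks comparable with $v$. Subtrees at one depth are disjoint, so

$$g_u=\sum_vg_{u_v}. \tag{13}$$

Thus $\ell_{\bar x+u}$ and $F(\bar x+u)$ are known for all steps, without further evaluations.

Let $\hat x$ minimise $F$ among the points $\bar x+u$. Define the largest slope and the largest curvature over all steps by
$$\Gamma=\max_u\ell(u),\qquad K=\max_ug_u(u).$$
Both are nonnegative. Fix a step $u^*=\sum_vu_v^*$ attaining $K$, and write $g_v=g_{u_v^*}$. Put $\varphi_v=\pm\varphi_{v,c}$ if $u_v^*=\pm u_{v,c}$, and $\varphi_v=0$ if $u_v^*=0$. We define

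$$H(x)=\ell(x)+\sum_v\Big(\frac12+\varphi_v(x)\Big)g_v(x). \tag{14}$$

The multipliers lie in $[0,1]$. By (13), $H(x)\le\ell_{\bar x+u}(x)$, where $u$ is the sum of those $u_v^*$ with $g_v(x)>0$. By (4), $(H,\hat x)$ is a cut.

### 3.1 The Relationship between the Cut and the Measure

We show that the cut excludes every measure whose marginals are close to the stored ones. We begin with two consequences of convexity.

By (6), every step satisfies $g_u(\bar x)\le\vartheta$ and $g_u(\bar x+u)\ge-\vartheta$. Since $g_u(u)\le K$, it follows that

$$|g_u(\bar x)|\le K+\vartheta,\qquad F(\bar x+u)-\ell(\bar x+u)=g_u(\bar x+u)\le K+\vartheta. \tag{15}$$

For a second step $u'$, possibly of another depth, (6) and (15) give $g_u(\bar x+u')\le K+2\vartheta$. Subtracting $g_u(\bar x)$, and doing the same for $-u'$, we get

$$|g_u(u')|\le2K+3\vartheta. \tag{16}$$

**Lemma 4** *If $\mu\in\mathcal M_0$ is $\delta$-close to $\nu_v$ on $P_v$ for every node $v$, then $\mathbb E_\mu H\ge F(\hat x)-2\vartheta$. In particular, the cut excludes $\mu$.*

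**Proof.** For $y\in\mathbb R^{n+1}$, let $\|y\|_v$ be the least $t\ge0$ such that $y_{P_i}\in tZ_{P_i}(\mu)$ for all $i$ comparable with $v$. Let $m=\mathbb E_\mu X$. From (8) and (12),

$$\|m-\bar x\|_v\le\sigma,\qquad\|\mathbb E_\mu[\varphi_{v,c}X]-u_{v,c}\|_v\le3\sigma/8. \tag{17}$$

We first expand an arbitrary $y$ in the search directions. For each node $a$, write $y_{P_a}=\sum_c\gamma_{a,c}b_{a,c}$ and put $Y_a=\sum_c\gamma_{a,c}y_{a,c}$. On the subtree of $a\neq o$ we have $8D\sum_c\gamma_{a,c}u_{a,c}=Y_a-Y_{a^-}$. Moreover $Y_o=y_0\bar x$, and $Y_a=y$ on $I_a$. Summing along the path to each block gives

$$y=y_0\bar x+8D\sum_{a\ne o}\sum_c\gamma_{a,c}u_{a,c}. \tag{18}$$

Here $|y_0|\le\|y\|_v$. If $a$ is comparable with $v$, then $|\gamma_{a,c}|\le2\|y\|_v$, because $Z_{P_a}(\mu)\subset2Z_{P_a}(\nu_a)$.

Fix a depth $j$ and an index $c$, and let $a$ run over the nodes of depth $j$ for which $u_{a,c}$ exists. Choosing signs shows that $\sum_a|\ell(u_{a,c})|\le\Gamma$. There are at most $LD$ pairs $(j,c)$. Applying (18) to $m-\bar x$, whose coordinate $0$ vanishes, we obtain

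$$\ell(m)\ge F(\bar x)-16\sigma LD^2\,\Gamma\ge F(\bar x)-\Gamma/4. \tag{19}$$

For the same $j$ and $c$, we claim that

$$\sum_v\sum_a|g_v(u_{a,c})|\le2(2K+3\vartheta). \tag{20}$$

Only comparable pairs $(v,a)$ contribute. If $j$ is at least the depth of $u^*$, each $a$ is comparable with exactly one $v$. The sum then equals $g_{u^*}(u')$, where $u'=\sum_a\pm u_{a,c}$ with suitable signs, and (16) applies. Otherwise each $v$ is comparable with at most one $a$. Take $u'=\sum_au_{a,c}$, and split $u^*$ into two steps according to the sign of $g_v(u')$. Applying (16) to both proves (20). The same kind of splitting, with (15), gives $\sum_v|g_v(\bar x)|\le2(K+\vartheta)$.

Now put
$$z_v=\mathbb E_\mu\Big[\Big(\frac12+\varphi_v\Big)X\Big]-\frac{\bar x}2-u_v^* .$$
By (17), $\|z_v\|_v\le\sigma$. Expanding each $z_v$ by (18) and using (20), we find
$$\sum_v|g_v(z_v)|\le\sigma\big[2(K+\vartheta)+32LD^2(2K+3\vartheta)\big]\le\frac{2K+3\vartheta}8 .$$
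On the other hand, (13) and (15) give
$$\sum_vg_v\Big(\frac{\bar x}2+u_v^*\Big)=\frac12g_{u^*}(\bar x)+K\ge\frac{K-\vartheta}2 .$$
Combining these two estimates with (14) and (19),
$$\mathbb E_\mu H\ge F(\bar x)+\frac{K-\Gamma}4-\vartheta .$$

Finally, some step has $\ell(u)=-\Gamma$. By (15),
$$F(\hat x)-F(\bar x)\le\min\{0,\,K-\Gamma+\vartheta\}\le\frac{K-\Gamma+\vartheta}4 .$$
The last two inequalities prove the lemma, with $\omega=1$ in (7). □

### 3.2 The Number of Evaluations

**Theorem 1** *Let $f:[-1,1]^n\to[0,1]$ be convex, with a known pattern of treewidth at most $w$ and maximum degree $\Delta$. Suppose that*
$$\eta\le(\varepsilon/n)^{C\min\{\Delta+1,\ (w+1)\log n\}} .$$
*Then, with probability at least $0.99$, Lazy Search returns an $\varepsilon$-minimiser after*
$$O\big(n\,(w+1)^8\log^{14}n\,\log^2(n/\varepsilon)\big)$$
*evaluations.*

**Proof.** A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components with at most half of the vertices [16]. Applying this recursively gives a dissection tree with $L\le1+\log_2n$ and $D\le1+(w+1)L$. Lemma 1 applies, so (4) holds with probability $0.99$.

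Suppose that some round $t\ge1$ flags no node. By Lemmas 2 and 3, $\mu_t$ is $\delta$-close to $\nu_v$ on $P_v$ for every $v$. By Lemma 4, the cut of round $t-1$ excludes $\mu_t$, which contradicts $\mu_t\in\mathcal M_t$. So every round flags a node. By Lemma 3(b) the method stops, and by Section 2.2 it returns an $\varepsilon$-minimiser.

A flag at $v$ causes at most $c_v$ refreshes. We have $\sum_vc_v\le nL$ and $R_v=O(L^4D^6\lambda^2)$. By Lemma 3(b) there are $O(nL^5D^6\lambda^2)$ refreshes in all, each costing $O(LD^2)$ evaluations. The total is $O(nL^6D^8\lambda^2)$, which is the stated bound. □

The factor $n$ cannot be improved.

**Proposition 1** *Let $\varepsilon\le1/5$. For any pattern, a method which solves (1) with probability $0.99$ needs more than $n/10$ evaluations in the worst case, even if they are exact.*

**Proof.** Let $f(x)=1/2+a^Tx/(2n)$, with $a$ uniform on the sphere of radius $\sqrt n$. This function has every pattern. Fix the method's random choices, and suppose it makes $k\le n/10$ evaluations. We may assume that each reveals the component of $a$ along a new orthonormal direction.

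The unrevealed part of $a$ is rotationally symmetric at every stage. By induction, the revealed part $a'$ satisfies $\mathbb E\|a'\|^2=k$. The output $x$ therefore has $|\mathbb E\,a^Tx|=|\mathbb E\,a'^Tx|\le\sqrt{nk}$. Also $\mathbb E\|a\|_1\ge n\sqrt{2/\pi}$.

The error $(\|a\|_1+a^Tx)/(2n)$ thus has mean greater than $0.23$. Since the error is at most $1$, success with probability $0.99$ would give a mean of at most $0.21$. □

## 4 A Scheme for Exploiting Small Separators

Meshes in two and three dimensions have too large a treewidth for Theorem 1 to be useful. For them we use a tree with two levels, where one search direction per leaf is enough.

Let $S$ be a set of $k\ge1$ variables. The root has one child, the *top node*, with block $S$. The children of the top node are leaves $j$, whose blocks $I_j$ are the components of $\mathcal G-S$. Put
$$B=\{0\}\cup S,\qquad B_j=\{0\}\cup N_j,\qquad\delta=1/32 .$$
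At the top node only the mean has to be controlled, and this allows a potential of smaller range.

**Lemma 5** *There is a potential of range $O(k\lambda)$ such that, if $\nu,\mu\in\mathcal M_0$ have gap at most $2$, then $\mathbb E_\nu X_B-\mathbb E_\mu X_B\in\delta Z_B(\mu)$.*

**Proof.** Let
$$\Psi(\mu)=\inf_W\Big\{\mathbb E_\mu W(X_S)+\log\int_{\mathbb R^k}e^{-W}\Big\},$$
where $W$ runs over the convex functions $\mathbb R^k\to\mathbb R$ for which the integral is finite. Then $\Psi$ is concave, and $W=\|\cdot\|_1$ gives $\Psi\le2k$.

For a lower bound, write $\mu=(1-\zeta)\mu'+\zeta U$, and let $Y$ be uniform on $[-1/4,1/4]^k$. Put $a=\mathbb E_U|X_1|\ge1/4$. Then $Y$ is a conditional mean of a uniformly random vertex of $[-a,a]^k$. That vertex is in turn the conditional mean of $X_S$ under $U$ given its signs, zeros receiving random signs. Hence $\mathbb EW(Y)\le\mathbb E_UW$, and
$$\mathbb E\,W\big((1-\zeta)\mathbb E_{\mu'}X_S+\zeta Y\big)\le\mathbb E_\mu W .$$
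The point on the left is uniform on a cube of volume $(\zeta/2)^k$, so Jensen's inequality gives $\Psi(\mu)\ge k\log(\zeta/2)$. The same argument with a smaller $\zeta$ shows that $\Psi$ is finite at every positive measure.

Suppose that the gap is at most a small constant $\kappa$. Choose $W$ within $\kappa$ of the infimum for $(\nu+\mu)/2$, normalised so that $p=e^{-W}$ is a probability density. For $\pi\in\{\nu,\mu\}$ we then have $0\le\mathbb E_\pi W-\Psi(\pi)\le4\kappa$.

Let $g$ be affine with $\mathbb E_p|g|=1$, and let $\psi$ be $g$, $-g$ or $|g|$. Since $p$ is log-concave, Borell's lemma [2] gives $\mathbb P_p(|g|>t)\le Ce^{-t/C}$. Consequently
$$\log\mathbb E_pe^{-t\psi}\le-t\,\mathbb E_p\psi+Ct^2\qquad(0\le t\le1/C).$$
Using $W+\sqrt\kappa\,\psi$ in the definition of $\Psi(\pi)$ yields
$$\mathbb E_\pi\psi\ge\mathbb E_p\psi-(4+C)\sqrt\kappa .$$
Choose $\kappa$ so that $(4+C)\sqrt\kappa\le\delta/4$. Then $|\mathbb E_\nu g-\mathbb E_\mu g|\le\delta/2\le\delta\,\mathbb E_\mu|g|$. This is the required inclusion, expressed through support functions. It remains to multiply $\Psi$ by $2/\kappa$. □

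Give the top node this potential and the weight $k+\sum_j|B_j|$. Give leaf $j$ the potential of Lemma 2 for $B_j$, and the weight $|B_j|$.

**Refreshing a Node** To refresh the top node using $\mu$, set $\bar x_B=\mathbb E_\mu X_B$ and compute its term of $\ell=\ell_{\bar x}$. By Lemmas 3 and 5, the current measure $\mu$ then satisfies

$$\bar x_B=\mathbb E_\mu[(1+\chi)X_B]\quad\text{for some }\chi(X_B)\text{ with }|\chi|\le\delta, \tag{21}$$

until the top node is flagged again.

To refresh leaf $j$, take $\chi$ from (21), set $\bar x_{I_j}=\mathbb E_\mu[(1+\chi)X_{I_j}]$, and compute $\ell_{\bar x}^j$. Writing $Z_j=Z_{B_j}(\nu_j)$, we have

$$\bar x_{B_j}-\mathbb E_{\nu_j}X_{B_j}\in\delta Z_j. \tag{22}$$

Let $\Gamma_j$ be the maximum of $-\ell(y)$ over the vectors $y\in Z_j$ which vanish outside $I_j$. It depends on $\ell$ only through $\ell^j_{\bar x}$. Let $u_j$ be one quarter of a maximiser, and compute $\ell^j_{\bar x+u_j}$. As in Section 3, all these points lie in $Q$.

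**The Cut** Put $g_j=\ell_{\bar x+u_j}-\ell$ and
$$H(x)=\ell(x)+\sum_j(g_j(x))_+ .$$
Let $\hat x$ minimise $F$ among the points $\bar x+\sum_{j\in J}u_j$, where $J$ is any set of leaves. The function $H$ is the maximum of the tangents at these points, so $(H,\hat x)$ is a cut.

**Lemma 6** *If $\mu\in\mathcal M_0$ satisfies (21) and is $\delta$-close to $\nu_j$ on $B_j$ for every leaf $j$, then the cut excludes $\mu$.*

**Proof.** Take $\omega=1+\chi$. Coordinate $0$ of (21) shows that $\mathbb E_\mu\omega=1$. The vector $\mathbb E_\mu[\omega X]-\bar x$ vanishes on $B$. By (8) and (22), its restriction to $B_j$ lies in $4\delta Z_j$. Hence
$$\mathbb E_\mu[\omega\,\ell(X)]\ge F(\bar x)-\frac18\sum_j\Gamma_j .$$

Let $K_j=\mathbb E_{\nu_j}|g_j(X)|$, which is the maximum of $g_j$ on $Z_j$. Then $g_j(u_j)\le K_j/4$, and (6) gives $-K_j/4-\vartheta\le g_j(\bar x)\le\vartheta$. By (8) and (22),
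$$\mathbb E_\mu|g_j|\ge(1-\delta)K_j,\qquad\mathbb E_\mu g_j\ge g_j(\bar x)-2\delta K_j .$$
Averaging these gives $\mathbb E_\mu(g_j)_+\ge K_j/4-\vartheta/2$. Since $\omega\ge1/2$,
$$\mathbb E_\mu[\omega H]\ge F(\bar x)+\frac18\sum_j(K_j-\Gamma_j)-n\vartheta .$$

The changes in $F$ from different leaves add up, so
$$F(\hat x)-F(\bar x)=\sum_j\min\Big\{0,\,-\frac{\Gamma_j}4+g_j(\bar x+u_j)\Big\}\le\frac18\sum_j(K_j-\Gamma_j)+n\vartheta .$$
As $2n\vartheta<\varepsilon/4$, we obtain (7). □

**Theorem 2** *Let $f:[-1,1]^n\to[0,1]$ be convex, with a known pattern of maximum degree $\Delta$. Suppose that deleting $k\ge1$ variables leaves components with at most $r$ variables each, and that $\eta\le(\varepsilon/n)^{C(\Delta+1)}$. Then, with probability at least $0.99$, Lazy Search returns an $\varepsilon$-minimiser after*
$$O\big((\Delta+1)\,nk\log(n/\varepsilon)+(\Delta+1)^3nr^2\log^2(n/\varepsilon)\big)$$
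*evaluations.*

**Proof.** Termination and correctness follow as in Theorem 1, with Lemma 6 in place of Lemma 4. The evaluations caused by a flag are at most a constant times its weight. By Lemma 3(b), their total number is
$$O\Big(\big(k+\textstyle\sum_j|B_j|\big)k\lambda+\sum_j|B_j|^3\lambda^2\Big).$$
Now use $|B_j|\le(\Delta+2)|I_j|$, $|I_j|\le r$ and $\sum_j|I_j|\le n$. □

In a planar graph one can take $k=O(n/\sqrt r)$ for any $r$ [13]. For bounded degree, the choice $r=n^{2/5}$ gives $O(n^{9/5}\lambda^2)$ evaluations. On a cubic grid in a fixed dimension $d$ with a fixed stencil, cutting into subcubes gives $k=O(n/r^{1/d})$. Balancing $k$ against $r^2$ gives $O(n^{2-1/(2d+1)}\lambda^2)$ evaluations.

## 5 Concluding Remarks

For convex functions with a known pattern of bounded treewidth, the number of evaluations needed for high accuracy is linear in $n$, up to logarithmic factors. The growth observed experimentally in [7] is therefore attainable in the worst case on this class, without smoothness, a bound on the conditioning, or convex element functions. On grids of any fixed dimension the number is subquadratic.

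These results concern the information needed to locate a minimiser. Lazy Search solves convex programs over measures on an exponentially large grid, and its exponents in $w$ and $\log n$ are large, so it is not a practical method. We leave open whether the same evaluation counts can be reached in polynomial time, what the correct dependence on $w$ is, and whether a nearly linear bound holds for every pattern of bounded degree.
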